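# MAXIMIZERS OF DISCONTINUOUS U-PROCESSES IN GROWING DIMENSION, WITH APPLICATIONS TO RANK ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*We study the maximizer of a bounded, possibly discontinuous U-process of fixed order with $p=o(n)$ parameters. Under dimension-free curvature, smoothness and nondegeneracy conditions and an entropy bound, it differs from its linear approximation by $O_P(p/n+(p/n^2)^{1/3})$, up to powers of $\log(n/p)$. Hence all but about $p^2/n$ of its coordinates are asymptotically normal, and all of them are if $p\log^{3/2}n=o(n^{1/2})$. This count and this threshold are optimal up to logarithms. The results apply to the maximum rank correlation estimator with smooth sub-Gaussian designs.*

## 1. Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. $(P)$. Let $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be a symmetric function of $m\ge2$ observations whose mean $U(\theta)=P^mf_\theta$ is largest at $\theta=0$. We consider estimators $\theta_n$ that maximize

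$$U_n(\theta)=\binom nm^{-1}\sum_{i_1<\dots<i_m}f_\theta(Z_{i_1},\dots,Z_{i_m}).\tag{1.1}$$

For fixed $p$, Arcones, Chen and Giné [(1994), Theorem 2.1] and Sherman (1993, 1994) gave conditions for asymptotic normality of $\theta_n$ which allow $f_\theta$ to be a step function of $\theta$. Their results rest on two facts: integration smooths the first Hoeffding projection, and the remaining projections contribute only $o_P(1/n)$ near zero. The second fact is not available when $p$ grows. We ask how many parameters such an estimator can carry before the normal approximation fails.

For smooth concave likelihoods the benchmark is $p=o(n^{1/2})$ [Portnoy (1988)]; see He and Shao (2000) for general M-estimators. For discontinuous U-processes, the best result we know is that of Fan, Han, Li and Zhou (2020), who treat $m=2$. For the maximum rank correlation estimator of Han (1987) they obtain the rate $(p/n)^{1/2}$ when $p=o(n)$. Their normal approximation, however, requires $p^{3/2}n^{-1/4}\log(n/p^2)\to0$, which restricts $p$ to about $n^{1/6}$. This leaves open whether discontinuity lowers the dimension threshold.

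In Section 2 we show that, up to logarithms, it does not. Under conditions (H1)–(H4) below, for every fixed $m$ and $p=o(n)$, the estimator and its classical linear approximation $\bar\theta_n$ satisfy

$$|\theta_n-\bar\theta_n|=O_P(r_n),\qquad r_n=\frac{p\,\ell^{3/2}}{n}+\Big(\frac{p\,\ell}{n^2}\Big)^{1/3},\qquad \ell=\log\frac{en}{p}.\tag{1.2}$$

If the limiting variances are bounded below, (1.2) has three consequences.

- Every linear contrast is asymptotically normal when $p\log^{3/2}n=o(n^{1/2})$.
- Throughout the range $p=o(n)$, only about $p^2/n$ coordinates can fail to be asymptotically normal. This is a vanishing fraction of them.
- For the remaining coordinates, half-sampling gives valid confidence intervals, with no numerical derivatives or bandwidths.

Section 3 verifies the conditions for a class of rank estimators with smooth sub-Gaussian designs. If the design is also rotation invariant orthogonally to the true index, and ties are broken equivariantly, there are no exceptional contrasts for any $p=o(n)$. Section 4 shows, for Han's estimator in a Gaussian model, that the term $p/n$ in (1.2), the threshold $n^{1/2}$ and the count $p^2/n$ are optimal up to logarithms.

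The proof compares $U_n(\theta_n)$ with $U_n(\bar\theta_n)$, as in Pollard (1985) and Arcones, Chen and Giné (1994). The new step concerns the degenerate part of the process. Ignoring logarithms, bounds based on $L_2$ norms give $p\delta^{1/2}/n$ for its increments over a distance $\delta$. We obtain

$$\frac{(p\delta)^{1/2}}{n}+\frac{p\delta}{n}+\frac{p^2}{n^2}.$$

The gain comes from the sections of the set where $f_\theta\ne f_{\theta'}$. They are small, so after truncation the increment has operator norm about $\delta$, although its $L_2$ norm is about $\delta^{1/2}$. The inequality of Giné, Latała and Zinn (2000) distinguishes these two norms. [Clémençon, Lugosi and Vayatis (2008) use a related inequality to bound excess risk in ranking.] A self-bounding argument then handles the scales at which discontinuity defeats discretization.

We do not claim that the logarithms or the second term of $r_n$ are optimal. For fixed $p$, that term corresponds to the bounds of Subbotin (2007) for rank estimators. The order $m$ is fixed throughout, so Liu's and Oja's medians, whose order grows with the dimension, are not covered.

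We write $P_n$ for the empirical measure, $U_n\kappa$ for the U-statistic with kernel $\kappa$, and $\pi_k$ for the Hoeffding projections. For symmetric $\kappa$ of order $m$,

$$U_n\kappa=P^m\kappa+m(P_n-P)P^{m-1}\kappa+R_n(\kappa),\qquad R_n(\kappa)=\sum_{k=2}^m\binom mkU_n(\pi_k\kappa).\tag{1.3}$$

The Orlicz norms are $\|\xi\|_{\psi_\alpha}=\inf\{s:E\exp(|\xi/s|^\alpha)\le2\}$, and $N(u,\mathcal F,L_2(Q))$ is a covering number. The standard normal density and distribution function are $\varphi$ and $\Phi$. The sample space is standard Borel, $\Theta$ is Borel, and $f$ is jointly measurable, so the classes below are image admissible Suslin.

## 2. The arg max in growing dimension

The dimension $p$, the law $P$ and the kernels may depend on $n$. The order $m$ and a constant $K\ge1$ are fixed, and $C$ denotes constants depending only on them. We assume that $|f_\theta|\le1$ and that $\Theta$ contains $B=\{|\theta|\le1/K\}$. Define the functions of one observation

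$$g_\theta=P^{m-1}f_\theta,\qquad h_{\theta,\theta'}=P^{m-1}|f_\theta-f_{\theta'}|.$$

Our conditions are as follows.

**(H1)** $U(\theta)\le U(0)-(|\theta|^2\wedge1)/K$ on $\Theta$. On $B$, the function $U$ is continuously differentiable and $|\nabla U(\theta)+A\theta|\le K|\theta|^2$, where $A$ is symmetric with eigenvalues in $[1/K,K]$.

**(H2)** There is an $\mathbb R^p$-valued function $\Delta$ with $P\Delta=0$ and $\|a\cdot\Delta\|_{\psi_1}\le K|a|$ for all $a$, such that $\rho_\theta=g_\theta-\theta\cdot\Delta$ satisfies

$$\|\rho_\theta-\rho_{\theta'}\|_{\psi_1}\le K|\theta-\theta'|(|\theta|+|\theta'|),\qquad\theta,\theta'\in B.$$

**(H3)** For $\theta,\theta'\in B$ we have $\|h_{\theta,\theta'}\|_{\psi_2}\le K|\theta-\theta'|$. Also, $h_{\theta,\theta'}(z)\to0$ for each $z$ as $\theta'\to\theta$.

**(H4)** $\log N(u,\{f_\theta\},L_2(Q))\le Kp\log(4/u)$ for all probability measures $Q$ and $0<u\le2$.

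**(H5)** $P(a\cdot\Delta)^2\ge|a|^2/K$ for all $a$.

No continuity or concavity of $\theta\mapsto f_\theta$ is required. Put

$$L=mA^{-1}\Delta,\qquad\bar\theta_n=P_nL,\qquad M_n=\Big\{\theta\in\Theta:U_n(\theta)\ge\sup_\Theta U_n-Kr_n^2\Big\}.$$

**THEOREM 2.1.** *If* (H1)–(H4) *hold and $p=o(n)$, then*

$$\sup_{\theta\in M_n}|\theta-\bar\theta_n|=O_P(r_n).$$

Let $\theta_n$ be a possibly randomized estimator that belongs to $M_n$ with probability tending to one. Retain each observation independently with probability $1/2$, and let $\theta_n^*$ be such an estimator for the retained sample. [For fixed dimension, see Wu (1990) on subsampling of this kind and Q. Han (2022) on bootstrapping U-process estimators.] For a unit vector $a$, let $\sigma_a^2=P(a\cdot L)^2$ and

$$e_n(a)=\sup_x\Big|\Pr\Big\{\frac{\sqrt n\,a\cdot\theta_n}{\sigma_a}\le x\Big\}-\Phi(x)\Big|+E\sup_x\Big|{\Pr}^*\Big\{\frac{\sqrt n\,a\cdot(\theta_n^*-\theta_n)}{\sigma_a}\le x\Big\}-\Phi(x)\Big|,$$

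where $\Pr^*$ is conditional on the data and $\theta_n$. If $e_n(a)\to0$, then $a\cdot\theta_n$ is asymptotically normal, and the conditional quantiles of $a\cdot(\theta_n^*-\theta_n)$ give confidence intervals of asymptotically exact level.

**COROLLARY 2.2.** *Assume* (H1)–(H5) *and $p=o(n)$. Let $k_n\ge1$ be integers with $p^2\ell^3/(nk_n)\to0$. Then there are numbers $\delta_n\to0$ such that every orthonormal basis of $\mathbb R^p$ contains fewer than $k_n$ vectors $a$ with $e_n(a)>\delta_n$. In particular:*

(a) *$p^{-1}\sum_{j\le p}e_n(a_j)\to0$, uniformly over orthonormal bases $a_1,\dots,a_p$;*

(b) *if $p\log^{3/2}n=o(n^{1/2})$, then $\sup_{|a|=1}e_n(a)\to0$.*

We use three known inequalities. First, let $\kappa$ be bounded, symmetric and canonical of order $k\le m$, and let $\tau=t/n$ with $t>0$. With probability at least $1-Ce^{-t}$,

$$|U_n\kappa|\le C\big(\|\kappa\|_2\,\tau^{k/2}+\|\kappa\|_\infty\,\tau^{(k+1)/2}\big)\tag{2.1}$$

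[Arcones and Giné (1993), Proposition 2.3].

Second, if $k=2$, then with probability at least $1-Ce^{-t}$,

$$|U_n\kappa|\le C\Big(\|\kappa\|_2\sqrt{\tau/n}+\|\kappa\|_{\rm op}\,\tau+\sup_z\|\kappa(z,\cdot)\|_2\,\tau^{3/2}+\|\kappa\|_\infty\,\tau^2\Big).\tag{2.2}$$

Here $\|\kappa\|_{\rm op}$ is the norm of the integral operator on $L_2(P)$ with kernel $\kappa$ [Giné, Latała and Zinn (2000), Section 3].

Third, let $\mathcal G$ be a class of symmetric kernels of order $k$, bounded by 2 and containing 0. Suppose that $\log N(u,\mathcal G,L_2(Q))\le v\log(8/u)$ for all $Q$ and $0<u\le2$, where $v\ge1$. Then

$$E\sup_{\kappa\in\mathcal G}|U_n(\pi_k\kappa)|\le C\Big(\frac vn\Big)^{k/2}E\int_0^{\hat\sigma}\log^{k/2}\frac8u\,du,\qquad\hat\sigma^2=\sup_{\kappa\in\mathcal G}U_n\kappa^2.\tag{2.3}$$

This is randomization followed by the entropy bound for Rademacher chaos [de la Peña and Giné (1999), Theorem 3.5.3 and Corollary 5.1.8; see the proof of Theorem 5.1 in Chen and Kato (2020)].

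**LEMMA 2.3.** *Let $\kappa$ be symmetric of order $m$ with $|\kappa|\le2$. Suppose that $h=P^{m-1}|\kappa|$ satisfies $\|h\|_{\psi_2}\le s$. If $1\le t\le n/8$ and $\tau=t/n$, then with probability at least $1-Ce^{-t}$,*

$$|R_n(\kappa)|\le C\Big(\sqrt{s\tau/n}+s\tau\sqrt{\log(1/\tau)}+\tau^2\Big).\tag{2.4}$$

PROOF. We may assume $s>0$. We have $P^m\kappa^2\le2Ph\le2s$. For $k\ge3$, (2.1) therefore gives

$$|U_n(\pi_k\kappa)|\le C(s^{1/2}\tau^{3/2}+\tau^2)\le C(s\tau+\tau^2).$$

For $k=2$, put $\bar\kappa=P^{m-2}\kappa$, $\lambda^2=\log(2/\tau^2)\ge2$ and $G=\{h\le s\lambda\}$. By Markov's inequality, $P(G^c)\le\tau^2$. Write $\bar\kappa=\kappa_1+\kappa_2$ with $\kappa_1=\bar\kappa1_{G\times G}$.

*The kernel $\kappa_1$.* Each of its sections has $L_1$ norm at most $s\lambda$. Schur's test gives $\|\kappa_1\|_{\rm op}\le s\lambda$. Applying $\pi_2$ amounts to composing on both sides with an orthogonal projection, so

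$$\|\pi_2\kappa_1\|_{\rm op}\le s\lambda,\qquad\|\pi_2\kappa_1\|_2^2\le2s.$$

Moreover $\sup_z\|\pi_2\kappa_1(z,\cdot)\|_2\le2(2s\lambda)^{1/2}$ and $\|\pi_2\kappa_1\|_\infty\le8$. By (2.2),

$$|U_n(\pi_2\kappa_1)|\le C\big(\sqrt{s\tau/n}+s\lambda\tau+\tau^2\big).$$

*The kernel $\kappa_2$.* Let $J=\{i:Z_i\notin G\}$ and $H=\sum_{i\in J}h(Z_i)$. On $G^c$ we have $h/(s\lambda)\le h^2/(s\lambda)^2\le h^2/(2s^2)$. The Cauchy–Schwarz inequality gives

$$P\exp\big(h1_{G^c}/(s\lambda)\big)\le1+\sqrt2\,\tau.$$

Thus, with probability at least $1-e^{-t}$,

$$H\le3s\lambda t,\qquad\text{and hence}\qquad|J|\le3t.\tag{2.5}$$

Condition on $J$ and on $(Z_i)_{i\in J}$. The other observations are i.i.d. with law $P(\cdot\mid G)$. The variables

$$\zeta_j=\sum_{i\in J}|\bar\kappa(Z_i,Z_j)|,\qquad j\notin J,$$

are then independent, lie in $[0,2|J|]$, and have means at most $H/P(G)\le2H$. Since $e^x\le1+2x$ on $[0,1]$, Chernoff's bound gives $\sum_j\zeta_j\le4nH+2|J|t$ with conditional probability at least $1-e^{-t}$. Together with (2.5), this yields

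$$U_n|\kappa_2|\le\frac{2\sum_j\zeta_j+2|J|^2}{n(n-1)}\le C(s\lambda\tau+\tau^2).$$

Finally, $\int|\kappa_2(z,\cdot)|\,dP\le h(z)1_{G^c}(z)+2\tau^2$ and $P^2|\kappa_2|\le4\tau^2$. Therefore

$$|U_n(\pi_2\kappa_2)|\le U_n|\kappa_2|+2H/n+8\tau^2\le C(s\lambda\tau+\tau^2).\qquad\square$$

We also need the usual chaining bound for sums. Let $T\subset\mathbb R^{q}$, $q\le2p$, have diameter at most $D$. Suppose that $\xi_v(z)$ is continuous in $v\in T$ and that $\|\xi_v-\xi_{v'}\|_{\psi_1}\le C|v-v'|$. For $t\ge p$, with probability at least $1-Ce^{-t}$,

$$\sup_{v,v'\in T}|(P_n-P)(\xi_v-\xi_{v'})|\le CD\big(\sqrt{t/n}+t/n\big).\tag{2.6}$$

Indeed, $T$ has $2^{-j}D$-nets with at most $e^{Cpj}$ points. Apply Bernstein's inequality at level $C'tj$ to the links at stage $j$, with $C'$ large, and sum over $j\ge1$.

For the rest of the paper, set

$$\gamma=p/n,\qquad\varepsilon=\gamma\ell,\qquad\eta=\gamma^2.$$

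If $p=o(n)$, then $\varepsilon\to0$. Let $\mathcal N\subset B$ be an $\eta$-net of $B$ with $|\mathcal N|\le(3/\eta)^p\le e^{2p\ell}$.

Lemma 2.3 cannot be chained down to scale zero, because its last term does not decrease with $s$. The next lemma takes care of all scales below $\eta$ at once.

**LEMMA 2.4.** *Assume* (H3), (H4) *and $p=o(n)$. Let $\mathcal D=\{f_\theta-f_{\theta'}:\theta,\theta'\in B,\ |\theta-\theta'|\le\eta\}$. Then, for large $n$,*

$$E\sup_{\kappa\in\mathcal D}|R_n(\kappa)|\le C\varepsilon^2.$$

PROOF. Put $S=E\sup_{\kappa\in\mathcal D}U_n|\kappa|\le2$. We first show that

$$E\sup_{\kappa\in\mathcal D}U_n\big(P^{m-k}|\kappa|\big)\le CS,\qquad2\le k\le m.\tag{2.7}$$

The U-statistic on the left is the average of the corresponding statistics on the subsets $I$ of $\lfloor n/2\rfloor$ indices. Fix $I$, and consider the average of $|\kappa|$ over tuples whose first $k$ indices are in $I$ and whose other indices are outside $I$. This average is at most $CU_n|\kappa|$. Its conditional expectation given $(Z_i)_{i\in I}$ is the statistic on $I$. Jensen's inequality now gives (2.7).

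Let $\mathcal D'$ consist of the members of $\mathcal D$ and their absolute values. By (H4), applied to the measures $Q\times P^{m-k}$, the class $P^{m-k}\mathcal D'$ satisfies the hypothesis of (2.3) with $v=Cp$. For this class, (2.7) gives $E\hat\sigma\le CS^{1/2}$. Splitting the integral in (2.3) at $\gamma$ bounds it by $C\ell^{k/2}(\hat\sigma+\gamma)$. Summing over $k\ge2$, we obtain

$$E\sup_{\kappa\in\mathcal D'}|R_n(\kappa)|\le C\varepsilon(S^{1/2}+\gamma).\tag{2.8}$$

Next, $|h_{\theta,\theta'}-h_{\vartheta,\vartheta'}|\le h_{\theta,\vartheta}+h_{\theta',\vartheta'}$ and $h_{c,c}=0$. By (H3), inequality (2.6) applies to the functions $h_{\theta,\theta'}$ with $\theta,\theta'\in B$ within $2\eta$ of a given $c\in\mathcal N$. Take a union bound over $c$, integrate the tail, and use $Ph_{\theta,\theta'}\le K|\theta-\theta'|$. This gives

$$E\sup_{|\theta-\theta'|\le\eta}P_nh_{\theta,\theta'}\le C\eta.$$

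For $\kappa=f_\theta-f_{\theta'}$, the decomposition (1.3) yields $U_n|\kappa|\le mP_nh_{\theta,\theta'}+R_n(|\kappa|)$. Hence, by (2.8),

$$S\le C\eta+C\varepsilon(S^{1/2}+\gamma).$$

Since $\eta=\gamma^2\le\varepsilon^2$, it follows that $S\le C\varepsilon^2$. Substituting this in (2.8) completes the proof. $\square$

PROOF OF THEOREM 2.1. By (1.3), (2.3) and (H4), $E\sup_\Theta|U_n-U|\le C\gamma^{1/2}$. So (H1) implies $\sup_{M_n}|\theta|=o_P(1)$. Also $E|\bar\theta_n|^2\le C\gamma$. Thus, with probability tending to one, $M_n\subset B$ and $\bar\theta_n\in B$.

Take $t=5p\ell$, so that $\tau=5\varepsilon$. Apply Lemma 2.3 to $f_c-f_{c'}$, with $s=K|c-c'|$, for every pair $c,c'\in\mathcal N$. The total failure probability is at most $Ce^{-p\ell}\le C/n$. Lemma 2.4 lets us pass from the net to $B$. Writing $\delta=|\theta-\theta'|$ and using $1/n\le\varepsilon$, we get

$$|R_n(f_\theta-f_{\theta'})|\le C\big(\sqrt{\delta\varepsilon/n}+\delta\varepsilon\ell^{1/2}\big)+O_P(\varepsilon^2),\tag{2.9}$$

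uniformly in $\theta,\theta'\in B$.

With the same $t$, apply Bernstein's inequality and (H2) to each $\rho_c-\rho_{c'}$. Also apply (2.6) to $\rho_\theta$ on the $\eta$-neighborhood of each net point; the required continuity follows from (H3). With probability tending to one,

$$|(P_n-P)(\rho_\theta-\rho_{\theta'})|\le C\varepsilon^{1/2}(|\theta|+|\theta'|)\,\delta+C\eta\tag{2.10}$$

for all $\theta,\theta'\in B$.

Now let $\theta\in M_n$ and $\theta'=\bar\theta_n$. Since $mP_n\Delta=A\bar\theta_n$, (1.3) and (H1) give

$$U_n(\theta)-U_n(\bar\theta_n)=-\tfrac12(\theta-\bar\theta_n)\cdot A(\theta-\bar\theta_n)+m(P_n-P)(\rho_\theta-\rho_{\bar\theta_n})+R_n(f_\theta-f_{\bar\theta_n})+\omega,$$

where $|\omega|\le K\delta(\delta+|\bar\theta_n|)^2$. The left side is at least $-Kr_n^2$. By (2.9) and (2.10),

$$\frac{\delta^2}{2K}\le C\delta(\delta+|\bar\theta_n|)^2+C\varepsilon^{1/2}\delta(\delta+|\bar\theta_n|)+C\sqrt{\delta\varepsilon/n}+C\delta\varepsilon\ell^{1/2}+O_P(r_n^2).$$

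The terms $\delta^3$ and $\varepsilon^{1/2}\delta^2$ can be absorbed on the left, uniformly over $M_n$. The quantities $|\bar\theta_n|^2$, $\varepsilon^{1/2}|\bar\theta_n|$ and $\varepsilon\ell^{1/2}$ are $O_P(r_n)$, and $\varepsilon/n\le r_n^3$. Hence, uniformly over $M_n$,

$$\delta^2\le O_P(1)\big(\delta r_n+\delta^{1/2}r_n^{3/2}+r_n^2\big),$$

which proves the theorem. $\square$

PROOF OF COROLLARY 2.2. Let $\bar\theta_n^*$ be the average of $L$ over the $n^*$ retained observations. Put $D=\theta_n-\bar\theta_n$ and $D^*=\theta_n^*-\bar\theta_n^*$. Theorem 2.1 applies along every sequence of sample sizes in $[n/3,n]$. Conditioning on the retained indices, we conclude that $|D|+|D^*|=O_P(r_n)$.

Since $k_n\ge1$, the hypothesis implies that $b_n=(k_n/(nr_n^2))^{1/3}\to\infty$. The event $\Omega_n=\{|D|+|D^*|\le b_nr_n\}$ therefore has probability tending to one. Define

$$q_n(a)=nE\big[\big((a\cdot D)^2+(a\cdot D^*)^2\big)1_{\Omega_n}\big].$$

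The sum of $q_n$ over an orthonormal basis is at most $nb_n^2r_n^2=k_n/b_n$. So fewer than $k_n$ vectors of the basis have $q_n(a)>1/b_n$.

It remains to show that $e_n(a_n)\to0$ for every sequence of unit vectors with $q_n(a_n)\le1/b_n$. For such a sequence, $a_n\cdot D$ and $a_n\cdot D^*$ are $o_P(n^{-1/2})$. The variables $\xi_i=a_n\cdot L(Z_i)/\sigma_{a_n}$ have mean 0, variance 1 and bounded $\psi_1$ norm. The Berry–Esseen theorem disposes of the first term in $e_n$.

For the second term, let $s_i=1$ if $Z_i$ is retained and $s_i=-1$ otherwise. Then

$$\frac{\sqrt n\,a_n\cdot(\bar\theta_n^*-\bar\theta_n)}{\sigma_{a_n}}=\frac n{2n^*}\cdot\frac1{\sqrt n}\sum_{i=1}^ns_i(\xi_i-\bar\xi).$$

Here $n/(2n^*)$ and $n^{-1}\sum(\xi_i-\bar\xi)^2$ tend to 1 in probability, and $n^{-1}\sum|\xi_i-\bar\xi|^3=O_P(1)$. A conditional application of the Berry–Esseen theorem gives $e_n(a_n)\to0$.

For (a), take $k_n=\lceil p(\gamma\ell^3)^{1/2}\rceil$. For (b), take $k_n=1$. $\square$

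## 3. Rank estimators

Let $Z=(Y,V,W)$, where $Y$ is a response, $V$ is the real index corresponding to the true coefficients, and $W\in\mathbb R^p$. A change $\theta$ in the coefficients produces the indices $t_i=v_i+\theta\cdot w_i$.

Fix finitely many nonzero vectors $c_l\in\mathbb R^m$, each with coordinates summing to zero. We consider symmetric kernels

$$f_\theta(z_1,\dots,z_m)=F(y_1,\dots,y_m;t_1,\dots,t_m),\qquad|F|\le1,\quad\theta\in\mathbb R^p,\tag{3.1}$$

where $F$ depends on $t$ only through the signs of the numbers $c_l\cdot t$. This form includes Han's criterion, the area under the empirical ROC curve, the criteria of Cavanagh and Sherman (1998) with bounded scores, and the criteria of orders three and four of Abrevaya (2003). We assume the following.

**(R1)** $\|a\cdot W\|_{\psi_2}\le K|a|$ for all $a$.

**(R2)** Given $W=w$, the pair $(Y,V)$ has a density $\phi(y,v\mid w)$ with respect to $\nu(dy)\,dv$, for a $\sigma$-finite measure $\nu$. This density is three times continuously differentiable in $v$, and

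$$\iint|\partial_v^k\phi(y,v\mid w)|\,dv\,\nu(dy)\le K,\qquad k=1,2,3.$$

**(R3)** $U(\theta)\le U(0)-(|\theta|^2\wedge1)/K$ for all $\theta$.

In this section, constants may also depend on the vectors $c_l$.

**THEOREM 3.1.** *Suppose that the kernel* (3.1) *satisfies* (R1)–(R3) *and that $p=o(n)$.*

(a) *Conditions* (H1)–(H4) *hold, with a constant independent of $n$ and $p$, for $A=-\nabla^2U(0)$ and $\Delta=\nabla_\theta g_\theta|_{\theta=0}$. Hence* (1.2) *holds. Under* (H5), *so does Corollary* 2.2.

(b) *Assume also* (H5), *and that $(Y,V,OW)$ has the same law as $(Y,V,W)$ for every orthogonal matrix $O$. Suppose that ties are broken equivariantly: replacing all $W_i$ by $OW_i$ changes $(\theta_n,\theta_n^*)$ to $(O\theta_n,O\theta_n^*)$ in conditional law. Then $\sup_{|a|=1}e_n(a)\to0$.*

PROOF. We begin with (H4). We have

$$|f_\theta-f_{\theta'}|\le2\sum_l|\operatorname{sgn}(c_l\cdot t)-\operatorname{sgn}(c_l\cdot t')|.\tag{3.2}$$

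As $\theta$ varies, $c_l\cdot t$ stays in a space of functions of dimension at most $p+1$. Its sign therefore ranges over a VC-subgraph class of index $O(p)$. Condition (H4) follows from van der Vaart and Wellner [(1996), Theorem 2.6.7].

For (H3), note that (R2) bounds the conditional density of $V$ given $W$ by $K$. Fix $z_1$. Each $c_l$ has a nonzero coordinate with index $j\ge2$. The two signs in (3.2) can differ only if $|c_l\cdot t|\le|c_l\cdot(t-t')|$, and the right side does not involve $V_j$. Integrating first over $V_j$, we obtain

$$h_{\theta,\theta'}(z_1)\le C\big(|\theta-\theta'|+|(\theta-\theta')\cdot w_1|\big).$$

Together with (R1), this gives (H3).

We turn to (H1) and (H2). Subtracting $\theta\cdot w_1$ from all indices leaves $F$ unchanged. Thus $g_\theta(z_1)=E\,\Gamma(s_2,\dots,s_m)$, where $s_j=\theta\cdot(W_j-w_1)$ and

$$\Gamma(s)=\int F(y_1,\dots,y_m;v_1,u_2,\dots,u_m)\prod_{j=2}^m\phi(y_j,u_j-s_j\mid W_j)\,du_j\,\nu(dy_j).$$

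By (R2), $\Gamma$ has continuous partial derivatives up to order three, bounded by $K^3$. Hölder's inequality and (R1) give

$$\big|D^kg_\theta(z)[a_1,\dots,a_k]\big|\le C\prod_{i=1}^k\big(|a_i|+|a_i\cdot w|\big),\qquad k=1,2,3.\tag{3.3}$$

Hence the derivatives of $U(\theta)=Pg_\theta$ up to order three have operator norms at most $C$. By (R3), $P\Delta=\nabla U(0)=0$, and the eigenvalues of $A$ are at least $2/K$. Taylor's formula gives (H1).

The bound on $a\cdot\Delta$ in (H2) is (3.3) with $k=1$. With $\theta_u=\theta'+u(\theta-\theta')$, we have

$$\rho_\theta-\rho_{\theta'}=\int_0^1\!\!\int_0^1D^2g_{s\theta_u}[\theta-\theta',\theta_u]\,ds\,du.$$

The rest of (H2) now follows from (3.3) and the inequality $\|\xi\zeta\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}$. This proves (a).

Under the hypotheses of (b), $e_n(a)$ is the same for all unit vectors $a$. Corollary 2.2 applies with $k_n=p$, because $\gamma\ell^3\to0$. So at least one vector of a basis has $e_n(a)\le\delta_n$, and therefore every unit vector does. $\square$

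The invariance in (b) holds for an elliptical design in a single index model, if $W$ consists of the standardized components uncorrelated with $V$. Rotation invariance is used similarly for convex regression estimators by El Karoui, Bean, Bickel, Lim and Yu (2013).

**EXAMPLE 3.2** (Maximum rank correlation). Let $X=(X_0,W)$, $V=X_0+\beta\cdot W$ and $Y=V+\xi$, with $\xi$ independent of $X$. We observe $X$ and $T(Y)$, where $T$ is unknown and nondecreasing. Up to the convention for tied indices, Han's estimator of $\beta$ is $\beta+\theta_n$ for the kernel

$$F=\operatorname{sgn}\big(T(y_1)-T(y_2)\big)\operatorname{sgn}(t_1-t_2).$$

Assume (R1). Assume also that the density of $\xi$ and the conditional densities of $V$ given $W$ have three continuous derivatives with uniformly bounded $L_1$ norms. Then (R2) holds by Leibniz's rule.

In this model (R3) reduces to a local condition. Let $\Lambda=E[\operatorname{sgn}(T(Y_1)-T(Y_2))\mid X_1,X_2]$. Since $\Lambda\,(V_1-V_2)\ge0$,

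$$U(0)-U(\theta)=E\,|\Lambda|\,\big|\operatorname{sgn}(V_1-V_2)-\operatorname{sgn}(t_1-t_2)\big|.$$

This is nondecreasing along every ray from zero. If the eigenvalues of $A$ are bounded away from zero, then (3.3), which did not use (R3), gives a quadratic lower bound on a ball of fixed radius. Monotonicity extends it to (R3).

Thus, besides the tail and smoothness assumptions, Corollary 2.2 requires only that the matrices $A$ and $\operatorname{Cov}\Delta$ of the classical limiting covariance have eigenvalues bounded away from zero.

## 4. Optimality

Let $X$ be standard normal in $\mathbb R^{p+1}$, with $p<n$. Let $Y=\beta_0\cdot X+\xi$, where $|\beta_0|=1$ and $\xi$ is standard normal and independent of $X$. Consider the vectors $\beta$ that maximize Kendall's statistic

$$\sum_{i<j}\operatorname{sgn}(Y_i-Y_j)\operatorname{sgn}\big(\beta\cdot(X_i-X_j)\big).$$

They form a cone with nonempty interior, because the value at $\beta$ is the average of the values at $\beta\pm e$ for all small $e$. Draw a vector from $N(0,(\sum X_iX_i^t)^{-1})$ conditioned on this cone, and normalize it to a unit vector $\hat\beta$. The direction so obtained is equivariant in law under invertible linear maps of the design.

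Put $V=\beta_0\cdot X$, and let $W$ be the projection of $X$ on $\beta_0^\perp$, which we identify with $\mathbb R^p$. Set $\theta_n=\hat\beta/(\hat\beta\cdot\beta_0)-\beta_0$ if $\hat\beta\cdot\beta_0>0$, and $\theta_n=0$ otherwise. The arcsine formula for Kendall's correlation and differentiation of $g_\theta$ give

$$U(\theta)=\frac2\pi\arcsin\frac1{\sqrt{2+2|\theta|^2}},\qquad A=\frac2\pi\,\mathrm{Id},\qquad L=2\pi\varphi(V)\big(2\Phi(\xi)-1\big)W.$$

Hence $\operatorname{Cov}L=\sigma^2\,\mathrm{Id}$ with $\sigma^2=2\pi/(3\sqrt3)>1$. Conditions (R1)–(R3) and (H5) hold with an absolute constant.

**THEOREM 4.1.** *In this model, let $p\to\infty$ with $p<n$.*

(a) *With probability tending to one, $|\theta_n-\bar\theta_n|\ge p/(9n)$. Moreover, $|\theta_n-\bar\theta_n|=o_P(|\bar\theta_n|)$ if and only if $p=o(n)$.*

(b) *If $p=o(n)$, then for every sequence of unit vectors $a\in\mathbb R^{p+1}$,*

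$$\sqrt n\,a\cdot(\hat\beta-\beta_0)=\sigma\sqrt{1-(a\cdot\beta_0)^2}\;\zeta_n-\big(1+o_P(1)\big)\frac{\sigma^2p}{2\sqrt n}\,a\cdot\beta_0,\tag{4.1}$$

*where $\zeta_n\to_dN(0,1)$.*

(c) *Suppose that $p=o(n)$ and $\liminf p^2/n>0$. Then there are a vector $\beta_0$ and a parametrization satisfying* (H1)–(H5), *with an absolute constant $K$, in which $\lceil p^2/n\rceil$ standardized coordinates of the estimator stay uniformly away from $N(0,1)$ in Kolmogorov distance.*

PROOF. Let $\mathbb W$ be the $n\times p$ matrix with rows $W_i$. Let $b\in\mathbb R^n$ have coordinates $2\pi\varphi(V_i)(2\Phi(\xi_i)-1)$. Then $\bar\theta_n=\mathbb W^tb/n$, with $\mathbb W$ independent of $b$. Consequently,

$$|\bar\theta_n|^2=\big(1+o_P(1)\big)\sigma^2p/n.\tag{4.2}$$

If $p=o(n)$, then (2.3) shows that the normalized Kendall statistic is uniformly within $o_P(1)$ of its mean. That mean is $1/2$ at $\beta_0$ and is nonpositive when $\beta\cdot\beta_0\le0$. So $\hat\beta\cdot\beta_0>0$ with probability tending to one, and both parts of Theorem 3.1 apply. In particular, $|\theta_n-\bar\theta_n|=o_P(|\bar\theta_n|)$, because $r_n=o(\gamma^{1/2})$.

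(a) Write $\mathbb W=QT$ with $T=(\mathbb W^t\mathbb W)^{1/2}$. The matrix $T$ is independent of $Q$ and of the pairs $(Y_i,V_i)$. By equivariance, the conditional law of $u=T\theta_n$ given the data depends only on $Q$ and these pairs. Also $\bar\theta_n=Tv$ with $v=Q^tb/n$. Thus $(u,v)$ is independent of $T$, and

$$|\theta_n-\bar\theta_n|\ge\frac{|u-T^2v|}{\|T\|},\qquad|v|\ge\frac{|\bar\theta_n|}{\|T\|}.$$

Given $(u,v)$, the projection of $T^2v$ on $v^\perp$ is distributed as $|v|\chi_nG$. Here $\chi_n^2$ is chi-squared with $n$ degrees of freedom, and $G$ is an independent standard normal vector in $\mathbb R^{p-1}$. By the inequality of Anderson (1955), translating a centered Gaussian vector cannot increase its probability of lying in a centered ball. Therefore

$$|u-T^2v|\ge\big(1-o_P(1)\big)|v|\sqrt{np}.$$

Since $\|T\|\le3\sqrt n$ with probability tending to one, (4.2) gives

$$|\theta_n-\bar\theta_n|\ge\big(1-o_P(1)\big)\frac{\sigma p}{9n}.$$

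This proves the lower bound, as $\sigma>1$. Comparing it with (4.2) shows that $p=o(n)$ is necessary for a negligible remainder.

(b) With probability tending to one, $\hat\beta=(\beta_0+\theta_n)/(1+|\theta_n|^2)^{1/2}$. Let $a^\perp$ be the projection of $a$ on $\beta_0^\perp$. Then

$$a\cdot(\hat\beta-\beta_0)=\big(1+o_P(1)\big)\,a^\perp\cdot\theta_n-\big(1+o_P(1)\big)\tfrac12|\theta_n|^2\,a\cdot\beta_0.$$

Apply Theorem 3.1(b) to the first term. For the second, use (4.2) and $|\theta_n|/|\bar\theta_n|\to_P1$.

(c) Let $k=\lceil p^2/n\rceil\le p$, and number the coordinates from $0$ to $p$. Give $\beta_0$ the entry $2^{-1/2}$ in position 0, the entries $(2k)^{-1/2}$ in positions $1,\dots,k$, and zeros elsewhere. Parametrize the unit sphere near $\beta_0$ by the vector $\vartheta$ of the last $p$ coordinates of $\beta-\beta_0$, with $|\vartheta|\le1/10$.

The map $\chi:\vartheta\mapsto\theta$ has first and second derivatives bounded in operator norm by absolute constants. Moreover $|\chi(\vartheta)|\ge|\vartheta|$, and $J=D\chi(0)$ has singular values in $[1,\sqrt2]$. In particular,

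$$|\chi(\vartheta)-\chi(\vartheta')-J(\vartheta-\vartheta')|\le C|\vartheta-\vartheta'|(|\vartheta|+|\vartheta'|).$$

It follows that the kernels $f_{\chi(\vartheta)}$ satisfy (H1)–(H5), with $A$ and $\Delta$ replaced by $J^tAJ$ and $J^t\Delta$. With probability tending to one, $\hat\beta$ lies in this chart and maximizes the criterion there.

For $1\le j\le k$, the classical limiting variance of the $j$th coordinate is $\sigma^2(1-1/(2k))$. By (4.1), the standardized coordinate equals $\zeta_n-(1+o_P(1))\mu_n$, where

$$\mu_n\ge\frac{\sigma p}{2\sqrt{2nk}}.$$

This is bounded away from zero. The $k$ coordinates have the same law, so all of them stay uniformly away from $N(0,1)$. $\square$

**REMARK 4.2.** For $n^{1/2}\le p=o(n)$, Theorems 2.1 and 4.1(a) determine the order of the remainder in this model up to the factor $\ell^{3/2}$. Theorem 4.1(c) shows that the number of exceptional coordinates in Corollary 2.2 is correct up to logarithms in the same range.

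Part (b) locates the transition exactly for the estimator normalized to unit length. Suppose that $|a\cdot\beta_0|$ stays away from 0 and 1, and that $p\to\infty$ with $p=o(n)$. Then the classical centered normal limit for $a\cdot\hat\beta$ holds if and only if $p=o(n^{1/2})$.

## REFERENCES

ABREVAYA, J. (2003). Pairwise-difference rank estimation of the transformation model. *J. Bus. Econom. Statist.* **21** 437–447.

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

ARCONES, M. A., CHEN, Z. and GINÉ, E. (1994). Estimators related to U-processes with applications to multivariate medians: asymptotic normality. *Ann. Statist.* **22** 1460–1477.

ARCONES, M. A. and GINÉ, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21** 1494–1542.

CAVANAGH, C. and SHERMAN, R. P. (1998). Rank estimators for monotonic index models. *J. Econometrics* **84** 351–381.

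CHEN, X. and KATO, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

CLÉMENÇON, S., LUGOSI, G. and VAYATIS, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* **36** 844–874.

DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

FAN, Y., HAN, F., LI, W. and ZHOU, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics* **214** 379–412.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

HAN, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *J. Econometrics* **35** 303–316.

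HAN, Q. (2022). Multiplier U-processes: sharp bounds and applications. *Bernoulli* **28** 87–124.

HE, X. and SHAO, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73** 120–135.

POLLARD, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1** 295–314.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

SHERMAN, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61** 123–137.

SHERMAN, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* **22** 439–459.

SUBBOTIN, V. (2007). Asymptotic and bootstrap properties of rank regressions. Working paper, Northwestern Univ.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

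WU, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. *Ann. Statist.* **18** 1438–1452.
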